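# RELAXATION TIME OF A LOCAL MARKOV CHAIN FOR RANDOM FORESTS

Claude

*Autonomous unpublished manuscript*

## Abstract

A random forest on a weighted graph is an acyclic set of edges, drawn with probability proportional to the product of its weights. Dai (2008) introduced a Markov chain for this distribution which adds an edge, deletes an edge, or swaps two edges that share a vertex. We ask whether the chain slows down when all the weights are multiplied by a large constant. For every connected graph with $m$ edges and all positive weights, we prove that its relaxation time is at most $Cm/\gamma$. Here $C$ is an absolute constant and $\gamma$ is the spectral gap of a random walk on the vertices that is unchanged by rescaling the weights. For equal weights this is the simple random walk. On equally weighted expanders of bounded degree the relaxation time is therefore $O(m)$ at every weight. The order $m/\gamma$ cannot be improved in general.

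*Keywords:* MCMC; relaxation time; Poincaré inequality; arboreal gas; trees and forests

2020 Mathematics Subject Classification: Primary 60J10; 65C05. Secondary 05C80; 82C20

## 1. Introduction

Let $G=(V,\mathcal E)$ be a connected simple graph with $n\ge2$ vertices, $m$ edges and edge weights $W_e>0$. For a set of edges $S$ write $W(S)=\prod_{e\in S}W_e$. A forest is a set of edges with no cycle. The random forest on $G$, also called the arboreal gas, has distribution

$$\mathrm P(F)=\frac{W(F)}{Z},\qquad Z=\sum_{F\text{ forest}}W(F).\tag{1}$$

Dai [12] based two coupling-from-the-past samplers for (1) on a Markov chain with three moves: adding an edge, deleting an edge, and swapping two edges with a common endpoint. Such swaps are called pivots in the literature on Gray codes [7]. Dai also pointed out that rescaling the weights changes the law of a random forest, although it leaves that of a random spanning tree alone. This suggests a question about the chain. *Does rescaling the weights slow it down?* At large weights deletions are rare, so the chain has to rely on its local swaps.

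Markov chains for (1) are now well studied. Polynomial-time approximate sampling follows from the work of Anari et al. [1], and near-linear time is achieved in [2]. The chain in [2] may remove an edge anywhere on the cycle it has just created. Imitating such a move by local swaps has a cost that grows with the length of the cycle. For the chain that only adds and deletes edges, the results of Chen et al. [9] give relaxation time at most $m(1+W_{\max})$, where $W_{\max}=\max_eW_e$. This bound carries over to Dai's chain, but it makes no use of the swaps and diverges under rescaling.

The aim of this paper is a bound that does not depend on the scale. Consider the walk on $V$ which picks a uniformly random edge $e$ at its current vertex and crosses it with probability $W_e/W_{\max}$. Let $\gamma$ be its spectral gap. We prove that Dai's chain has relaxation time

$$t_{\rm rel}\le Cm/\gamma .$$

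For example, on cubic expanders with all weights equal to $\beta$, the relaxation time is of order $n$ uniformly in $\beta$. Without swaps it is of order $(1+\beta)n$.

Given the vertex sets of its components, a random forest consists of independent random spanning trees. The difficulty is that the subgraphs induced on these sets may be much more poorly connected than $G$. We therefore reveal the edges of the forest gradually and contract them, which preserves the connectivity estimate we need. This revealing process is the one behind field dynamics [10], [11]. The main new step is to find an electrical energy, built from the swaps, whose decrease along the process controls the variance lost. The partition into components then enters only through averages.

The paper is organised as follows. Section 2 fixes the notation. In Section 3 we describe the chain and state the theorem, and in Section 4 we prove it. Lower bounds for special graphs are given in Section 5, and Section 6 is a discussion. The longer proofs are in the appendices.

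## 2. Preliminaries

A *network* is a connected graph with positive weights and no loops, in which parallel edges are allowed. The definitions below apply to any network. The letter $C$ denotes an absolute constant which may change from line to line.

Orient each edge $e$ from $e^-$ to $e^+$, and let $b_e\in\mathbb R^V$ be $1$ at $e^+$, $-1$ at $e^-$ and $0$ elsewhere. The Laplacian is $L=\sum_eW_eb_eb_e^\top$, with pseudoinverse $L^+$. Let $d_i$ be the number of edges at vertex $i$, and let $D=\operatorname{diag}(d_i)$. For $\xi\in\mathbb R^V$ and $S\subset V$ put $\xi(S)=\sum_{i\in S}\xi_i$. The network has *gap at least $K$* if

$$\phi^\top L\phi\ge K\min_c\sum_id_i(\phi_i-c)^2\quad\text{for all }\phi\in\mathbb R^V.\tag{2}$$

The walk of Section 1 has transition matrix $\mathrm{Id}-D^{-1}L/W_{\max}$. Hence $G$ satisfies (2) with $K=\gamma W_{\max}$, and $\gamma\le2$.

For a forest $I$, let $G/I$ be the network obtained by contracting $I$ and discarding loops. It still satisfies (2), because a contracted vertex $S$ has degree at most $d(S)$. Let $\mathcal H(I)$ be the space of functions on $V$ that are constant on the components of $I$. For $\xi(V)=0$ define

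$$\|\xi\|_I^2=\sup_{\phi\in\mathcal H(I)}\{2\langle\xi,\phi\rangle-\phi^\top L\phi\}.\tag{3}$$

This is the electrical energy of the charges $\xi(S)$ in $G/I$. In particular, $\|\xi\|_\varnothing^2=\xi^\top L^+\xi$. By (2) and the Cauchy–Schwarz inequality,

$$\|\xi\|_I^2\le\frac1K\sum_{S\text{ component of }I}\frac{\xi(S)^2}{d(S)}.\tag{4}$$

The effective resistance across $e$ in $G/I$ is $R_e(I)=\|b_e\|_I^2$. We write $R_e=R_e(\varnothing)$, and note that $R_e(I)\le R_e\le\min\{1/W_e,2/K\}$.

Let $1_e$ be the indicator of $e\in F$, and let $\mu_e=\mathrm P(e\in F)$. An edge is *addable* to $F$ if it joins two components of $F$. By (1), for any function $g$,

$$\mathrm E[1_e\,g(F-e)]=W_e\,\mathrm E[1_{\{e\text{ addable}\}}\,g(F)].\tag{5}$$

For a real function $f$ on forests put

$$\partial_ef(F)=f(F)-f(F-e),\qquad \mathcal D(f)=\mathrm E\sum_{e\in F}(\partial_ef)^2.$$

The next lemma is a consequence of [9, Theorems 1.14 and 1.16]. A direct proof is included in Appendix A.

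**Lemma 1.** *In every network, $\operatorname{var}f\le\mathcal D(f)$.*

## 3. The forest Markov chain

### 3.1. The algorithm

**Algorithm 1.** (One step of the chain in [12], from the forest $F$.)

```
Draw (i,k) uniformly from the 2m directed edges; let e = {i,k}     01
If e is in F, or e is addable to F                                 02
    Return F + e with probability W_e/(1 + W_e), otherwise F - e   03
Else                                                               04
    Let e' be the first edge on the path from i to k in F          05
    Return F + e - e' with probability W_e/(W_e + W_e'),           06
    otherwise F
```

The chain is reversible with respect to (1). For a stationary step $(F_0,F_1)$ let $\mathcal Q(f)=\frac12\mathrm E(f(F_1)-f(F_0))^2$. The relaxation time, or inverse spectral gap, is the supremum $t_{\rm rel}$ of $\operatorname{var}f/\mathcal Q(f)$ over nonconstant $f$.

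**Theorem 1.** *There is an absolute constant $C$ such that, for every connected simple graph with at least two vertices and all positive weights, Algorithm 1 satisfies $t_{\rm rel}\le Cm/\gamma$.*

### 3.2. Swaps as electrical charges

The letter $U$ always denotes a set of edges containing exactly one cycle, $C_U$. Choose a direction around the cycle. For $x\in C_U$ let $\varepsilon_x=\pm1$ record whether $x$ points in this direction. Define

$$\xi_U=\xi_U(f)=\sum_{x\in C_U}\varepsilon_x\,f(U-x)\,b_x .$$

If $x,x'$ are the two cycle edges at $i$, the $i$th entry of $\xi_U$ is $\pm(f(U-x)-f(U-x'))$. This is the change in $f$ under a swap at $i$. Each pair of mutually inverse swaps arises from exactly one pair $(U,i)$, so

$$m\mathcal Q(f)=\mathrm E\sum_{e\in F}\frac{(\partial_ef)^2}{1+W_e}+\frac1{2Z}\sum_U\sum_{i\text{ on }C_U}\frac{W(U)\,(\xi_U)_i^2}{W_x+W_{x'}}.\tag{6}$$

In any network, define the *swap energy*

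$$\mathcal N(f)=\frac1Z\sum_UW(U)\,\xi_U^\top L^+\xi_U .$$

For $G$, (4) and (6) give

$$\mathcal N(f)\le\frac{4m}\gamma\mathcal Q(f),\qquad\mathcal D(f)\le m(1+W_{\max})\mathcal Q(f).\tag{7}$$

## 4. Decomposition of the variance

### 4.1. Edge statistics of forests and trees

Let $(\mathbf e_x)$ be the standard basis of $\mathbb R^{\mathcal E}$, and put $\nabla\phi=\sum_x\sqrt{W_x}\langle b_x,\phi\rangle\mathbf e_x$. Let $Y$ be the orthogonal projection onto the range of $\nabla$, and put

$$y_e=Y\mathbf e_e=\sqrt{W_e}\,\nabla L^+b_e,\qquad p_e=|y_e|^2=W_eR_e.$$

For $a\in\mathbb R^{\mathcal E}$ let $\ell_a=\sum_ea_e1_e$, $A=\operatorname{diag}(a)$ and $\|a\|_p^2=\sum_ep_ea_e^2$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Thus $\|AY\|_2=\|a\|_p$.

By the transfer current theorem [6], a spanning tree drawn with probability proportional to its weight is determinantal with kernel $Y$. It therefore contains $e$ with probability $p_e$, and it gives $\ell_a$ the variance

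$$v(a)=\operatorname{tr}(YA^2)-\operatorname{tr}(YAYA)=\tfrac12\|AY-YA\|_2^2\le\|a\|_p^2.\tag{8}$$

The first proposition bounds the corresponding quantities for forests.

**Proposition 1.** *There is an absolute constant $K_0\ge4$ such that, in every network with gap at least $K\ge K_0$, and for all $e$ and $a$,*

$$\mu_e\le(1+CK^{-1/2})p_e,\qquad\operatorname{var}\ell_a\le v(a)+CK^{-1/2}\|a\|_p^2.$$

*Proof.* See Appendix B.

### 4.2. Revealing the forest

Draw $F$ from (1) and reveal each of its edges at an independent exponential time of mean 1. Let $I_t$ be the set revealed by time $t$, and write $s=\mathrm e^{-t}$. Given the history up to time $t$, the set $F\setminus I_t$ is the random forest on the network $G_t=G/I_t$ with weights $sW_e$. If $G$ has gap at least $K$, then $G_t$ has gap at least $sK$.

We need three further quadratic forms:

$$\mathcal V(f)=\sum_e\frac{\operatorname{cov}(f,1_e)^2}{\mu_e},\qquad
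\mathcal M(f)=\sum_e\frac1{ZR_e}\sum_{U\ni e}W(U)\langle\xi_U,L^+b_e\rangle^2,$$

$$\mathcal R(f)=\mathrm E\sum_{e\in F}\big(R_e-R_e(F-e)\big)(\partial_ef)^2 .$$

A subscript $t$ means that a form is evaluated in $G_t$, on the function $f(I_t\cup\cdot)$. All the forms are zero if $G_t$ is a single vertex. Put

$$\Sigma(t)=\mathrm E\operatorname{var}(f\mid I_t),\qquad N(t)=\mathrm E\mathcal N_t,\qquad r(t)=\mathrm E\mathcal R_t.$$

**Lemma 2.** *We have $\Sigma'(t)=-\mathrm E\mathcal V_t$ and $N'(t)=N(t)-\mathrm E\mathcal M_t$.*

*Proof.* Given the past, an edge $e$ of $G_t$ is revealed at rate $\mu_e$, computed in $G_t$. The martingale $\mathrm E(f\mid I_t)$ then jumps by $\operatorname{cov}(f,1_e)/\mu_e$, also computed in $G_t$. It is smooth between jumps, so its second moment grows at rate $\mathrm E\mathcal V_t$. This proves the first identity.

The sets with exactly one cycle in $G/I$ are the sets $U\setminus I$, where $I\subset U$ and at least two edges of $C_U$ lie outside $I$. The associated charge at a vertex $S$ of $G/I$ is $\xi_U(S)$. If fewer than two cycle edges lie outside $I$, then all the cycle vertices lie in one component of $I$, and (3) gives $\|\xi_U\|_I=0$.

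Now $\mathrm P(I_t=I)$ equals $W(I)(1-s)^{|I|}/Z$ times the normalising constant of $G_t$. Multiplying the weights by $s$ divides energies by $s$. Therefore

$$N(t)=\frac1{sZ}\sum_UW(U)\sum_{I\subset U}(1-s)^{|I|}s^{|U\setminus I|}\,\|\xi_U\|_I^2 .$$

Differentiating the factor $1/s$ with respect to $t$ gives $N(t)$. The inner sum is an expectation over a set to which each edge of $U$ is added at rate 1. Differentiating it replaces $\|\xi_U\|_I^2$ by

$$-\sum_{e\in U\setminus I}\big(\|\xi_U\|_I^2-\|\xi_U\|_{I+e}^2\big).$$

In any network, contracting $e$ restricts $\nabla\phi$ in (3) to the hyperplane orthogonal to $y_e$. This lowers the energy of $\xi$ by $\langle\xi,L^+b_e\rangle^2/R_e$. Applying this in $G_t$ identifies the second contribution as $-\mathrm E\mathcal M_t$. ∎

The main estimate compares the two derivatives.

**Proposition 2.** *There is an absolute constant $C_1$ such that, in every network with gap at least $K\ge K_0$, and with $\delta=C_1K^{-1/4}$,*

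$$\tfrac14\mathcal V(f)\le(1+\delta)\mathcal M(f)-\mathcal N(f)+2\mathcal R(f)+\delta\operatorname{var}f .$$

*Proof.* See Appendix C.

Here is the meaning of this inequality. As $t$ grows, the decay of the weights raises the swap energy at rate $\mathcal N$, while contraction lowers it at rate $\mathcal M$. Up to error terms, contraction wins by at least a quarter of the rate at which variance is lost.

The error $\mathcal R$ is handled by the next lemma.

**Lemma 3.** *Suppose that $\gamma W_{\max}\ge2$. Fix a forest $F$ of $G$ and an edge $e\in F$. Form $I$ by removing each edge of $F-e$ independently with probability $s\in(0,1]$. Then*

$$\rho_{F,e}(s):=\mathrm ER_e(I)-R_e(F-e)\le\frac2{1+W_e}\min\{1,\,600\gamma^{-3}s^{1/4}\}.$$

*Proof.* See Appendix D.

### 4.3. Proof of Theorem 1

Let $K=\gamma W_{\max}$. Fix an absolute constant $K_1\ge K_0$ with $C_1K_1^{-1/4}\le1/100$. If $K\le K_1$, then Lemma 1 and (7) give

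$$t_{\rm rel}\le m(1+K/\gamma)\le(2+K_1)m/\gamma.$$

Suppose now that $K>K_1$, so that $W_{\max}\ge1$. Put $T=\log(K/K_1)$ and $\delta(t)=C_1(K\mathrm e^{-t})^{-1/4}$. Then $\delta'=\delta/4$ and $\int_0^T\delta\le1/25$. For $t\le T$ we apply Proposition 2 in $G_t$ and take expectations. By Lemma 2,

$$-\tfrac14\Sigma'\le-\big((1+\delta)N\big)'+\tfrac54\delta N+2r+\delta\Sigma .$$

Let $N^*=\max_{[0,T]}N$ and $B=2N(0)+2\int_0^Tr+\Sigma(0)/25$. Since $\Sigma$ is nonincreasing, integration gives

$$\tfrac14\big(\Sigma(0)-\Sigma(t)\big)+N(t)\le B+N^*/20,\qquad t\le T.$$

It follows first that $N^*\le2B$, and then that $\Sigma(0)-\Sigma(T)\le8B$. As $\Sigma(0)=\operatorname{var}f$,

$$\tfrac{17}{25}\operatorname{var}f\le\Sigma(T)+16\,\mathcal N(f)+16\int_0^Tr(t)\,\mathrm dt.\tag{9}$$

We bound the three terms. Lemma 1, applied in $G_T$, and (7) give

$$\Sigma(T)\le\mathrm E\mathcal D_T=\mathrm e^{-T}\mathcal D(f)\le\frac{2K_1m}\gamma\mathcal Q(f).$$

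The second term is bounded in (7).

For the third term, an edge $e\in F$ is unrevealed at time $t$ with probability $s$, while resistances in $G_t$ carry a factor $1/s$. These factors cancel, so

$$r(t)=\mathrm E\sum_{e\in F}\rho_{F,e}(s)(\partial_ef)^2.$$

For $b\ge1$ we have $\int_0^1\min\{1,bs^{1/4}\}\,\mathrm ds/s=4+4\log b$. Lemma 3 and (6) therefore give

$$\int_0^Tr(t)\,\mathrm dt\le8\big(1+\log(600\gamma^{-3})\big)\,m\mathcal Q(f)\le\frac{Cm}\gamma\mathcal Q(f).$$

Substitution in (9) completes the proof. ∎

## 5. Relaxation times for special graphs

In this section all weights equal $\beta$, so that $\gamma$ is the spectral gap of the simple random walk.

### 5.1. Expanders and lattices

**Proposition 3.** *Let $G$ have maximum degree $\Delta$. Then $t_{\rm rel}\ge(m-n+1)/\Delta$ for every $\beta$, and $\liminf_{\beta\to0}t_{\rm rel}\ge m$. If swaps are always rejected, the relaxation time is at least $(1+\beta)(m-n+1)$.*

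*Proof.* Choose $e$ with $\mu_e\le(n-1)/m$ and take $f=1_e$. Then $\operatorname{var}f=\mu_e(1-\mu_e)$ and $\mathcal Q(f)=\mu_e\mathrm P(e\notin F_1\mid e\in F_0)$.

The edge $e$ can be removed only if the selected directed edge starts at one of its endpoints, so the conditional probability is at most $\Delta/m$. Without swaps it equals $1/(m(1+\beta))$. As $\beta\to0$, we have $\mu_e\to0$ and $\mathrm P(F=\{e\}\mid e\in F)\to1$, so the conditional probability tends to $1/m$. ∎

For any family with $\gamma$ bounded below, including complete graphs, $\sup_\beta t_{\rm rel}$ is therefore of order $m$. Proposition 3, Lemma 1 and Theorem 1 also give the two orders stated in Section 1 for cubic expanders.

On the $k\times k$ square lattice $\gamma$ is of order $k^{-2}$. Theorem 1, together with Lemma 1 and (7), gives $t_{\rm rel}\le Ck^2\min\{1+\beta,k^2\}$.

### 5.2. Cycles with a common vertex

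The next family shows that the factor $1/\gamma$ is needed as well.

**Proposition 4.** *Let $G$ consist of any number of cycles of length $k\ge3$ which share one vertex and are otherwise disjoint. Then $\liminf_{\beta\to\infty}t_{\rm rel}\ge m/(2\pi^2\gamma)$.*

*Proof.* Number the edges of one cycle $1,\dots,k$ in order. Let $f(F)$ be the sum of $\cos(2\pi j/k)$ over the edges $j$ of this cycle that are missing from $F$.

As $\beta\to\infty$, the law (1) tends to the uniform law on spanning trees, and the first term of (6) tends to zero. In the limit one edge of the cycle is missing, and it moves to each adjacent position with probability $1/(4m)$. Hence

$$\frac{\mathcal Q(f)}{\operatorname{var}f}\to\frac{1-\cos(2\pi/k)}{2m}\le\frac{\pi^2}{mk^2}.$$

Let $o$ be the common vertex. The Cauchy–Schwarz inequality along each cycle gives $\sum_id_i(\phi_i-\phi_o)^2\le2k^2\sum_e\langle b_e,\phi\rangle^2$. Thus $\gamma\ge1/(2k^2)$, and the claim follows. ∎

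## 6. Discussion

Theorem 1 shows that swaps between adjacent edges are enough to keep the relaxation time within $Cm/\gamma$ at every scale of the weights. It is a result about this local chain, and it does not give a faster sampler than that of [2].

The theorem concerns the spectral gap. The usual passage to a total variation mixing time costs a factor $\log(1/\min_F\mathrm P(F))$, and we do not know whether a factor $\log n$ suffices. Nor does the theorem bound the coalescence time of the bounding chains in [12]. These questions are left for future work.

## Appendix A. Proof of Lemma 1

We use the Bochner method of Boudou et al. [4]. Let $u_e(F)=f(F+e)-f(F)$ if $e$ is addable, and $u_e(F)=0$ otherwise. Put

$$Hf(F)=\sum_{e\in F}u_e(F-e)-\sum_eW_eu_e(F).$$

By (5), $H$ is self-adjoint in $L^2(\mathrm P)$ and $\mathrm E[fHf]=\mathcal D(f)$. Its kernel consists of the constants.

Expand $(Hf)^2$ and use (5) to remove the conditions $e\in F$. This gives

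$$\mathrm E(Hf)^2=\mathcal D(f)+\mathrm E\sum_{(e,e')}W_eW_{e'}\big(u_e(F+e')-u_e(F)\big)^2+\mathrm E\sum_{\{S,S'\}}\Big(\sum_{e\text{ joining }S,S'}W_eu_e(F)\Big)^2 .$$

The first sum is over ordered pairs of distinct addable edges for which $F+e+e'$ is a forest. The second is over pairs of components of $F$, and accounts for all remaining pairs of addable edges. Thus $H^2\ge H$, and every nonzero eigenvalue of $H$ is at least 1. ∎

## Appendix B. Proof of Proposition 1

We write the forest generating function as an average of determinants. The cancellation used is that a tree has one more vertex than it has edges. This underlies the fermionic formula of Caracciolo et al. [8] and the random-determinant identity of Bencs et al. [3]. Our version also removes the constant functions, so that (2) makes every matrix in the average positive definite.

We use the Brascamp–Lieb inequality [5] in the following form. If a probability density on an open convex set is proportional to $\mathrm e^{-\Theta}$, with $\operatorname{Hess}\Theta$ positive definite, then a smooth function $g$ has variance at most $\mathrm E\langle\operatorname{grad}g,(\operatorname{Hess}\Theta)^{-1}\operatorname{grad}g\rangle$.

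*Step 1: the representation.* Let $\Phi$ be the inverse of $\nabla$, mapping the range of $Y$ onto $\{\phi:\sum_id_i\phi_i=0\}$. By (2), $\|D^{1/2}\Phi\|^2\le1/K$. Determinants and inverses below are taken on the range of $Y$, and operators are extended by zero to its orthogonal complement.

Let $(\tau_e)$ be independent standard normal variables conditioned to lie in $(-1,1)$, with variance $\sigma^2$. With $\alpha=K^{-1/2}$ and $h>0$, put

$$c_e=1-\alpha\tau_e,\qquad q_i=1+hd_i+\frac1{\alpha\sigma^2}\sum_{e:\,e^+=i}\tau_e,$$

$$M_\theta=Y\operatorname{diag}(c_e\mathrm e^{\theta a_e})Y+\Phi^\top\operatorname{diag}(q)\Phi .$$

By the Cauchy–Binet formula, up to a positive factor independent of $\theta$, $\tau$ and $h$,

$$\det M_\theta\propto\sum_FW(F)\mathrm e^{\theta\ell_a(F)}\prod_{e\in F}c_e\sum_Sd(S)^2\prod_{S'\ne S}q(S'),\tag{10}$$

where $S,S'$ run over the components of $F$. Indeed, a term of the expansion chooses $n-1$ vectors from the $b_e$ and the coordinate vectors of $\mathbb R^V$. Its coefficient is proportional to the squared determinant of these vectors together with $(d_i)$. This vanishes unless the chosen edges form a forest and there is exactly one chosen vertex in every component but one, say $S$. In that case it equals $d(S)^2$.

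Different components in (10) involve disjoint sets of the variables $\tau_e$. Moreover,

$$\mathrm E_\tau\Big[q(S')\prod_{e\in F,\ e\subset S'}c_e\Big]=|S'|+hd(S')-(|S'|-1)=1+hd(S').$$

Put $\chi_F(h)=\prod_S(1+hd(S))\mathrm e^{-hd(S)}$. This decreases from 1 to 0, and

$$-\chi_F'(h)=h\mathrm e^{-hd(V)}\sum_Sd(S)^2\prod_{S'\ne S}(1+hd(S')).$$

Consequently,

$$\mathrm E\,\mathrm e^{\theta\ell_a}\propto\int_0^\infty h\mathrm e^{-hd(V)}\,\mathrm E_\tau\det M_\theta\,\mathrm dh.\tag{11}$$

*Step 2: positivity.* Write $M=M_0$. Since $|q_i-hd_i|\le Cd_i/\alpha$,

$$\|M-Y-h\Phi^\top D\Phi\|\le\alpha+\frac C{\alpha K}\le C\alpha.$$

For $K_0$ large enough, $M\ge(1-C\alpha)Y\ge Y/2$. We may therefore define a probability measure $\nu$ on $(-1,1)^{\mathcal E}\times(0,\infty)$ with density proportional to

$$h\,\mathrm e^{-hd(V)-|\tau|^2/2}\det M.$$

By Step 1, and since $1+xd\le(1+x)^d$ for $d\ge1$,

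$$\nu(h>x)=\mathrm E\chi_F(x)\le\big((1+x)\mathrm e^{-x}\big)^{n}.$$

As $x-\log(1+x)\ge\min\{x,x^2\}/C$, it follows that $\mathrm E_\nu h^2\le C/n$.

Put $\Gamma=M^{-1}\operatorname{diag}(c)$ and $\Lambda=\operatorname{tr}(\Gamma A)=\operatorname{tr}(\Gamma AY)$. Differentiating (11) twice at $\theta=0$ gives

$$\mathrm E\ell_a=\mathrm E_\nu\Lambda,\qquad
\operatorname{var}\ell_a=\operatorname{var}_\nu\Lambda+\mathrm E_\nu\big[\operatorname{tr}(\Gamma A^2)-\operatorname{tr}\big((\Gamma AY)^2\big)\big].\tag{12}$$

Now $\Gamma_{ee}=c_e\langle y_e,M^{-1}y_e\rangle\le(1+C\alpha)p_e$. This proves the bound on $\mu_e$, and also shows that $\operatorname{tr}(\Gamma A^2)\le(1+C\alpha)\|a\|_p^2$.

Further, $\|\Gamma\|\le4$ and $\|\Gamma-Y\|\le C\alpha(1+h)$, so

$$\big|\operatorname{tr}\big((\Gamma AY)^2\big)-\operatorname{tr}\big((YAY)^2\big)\big|\le C\alpha(1+h)\|a\|_p^2 .$$

The last expectation in (12) is thus at most $v(a)+C\alpha\|a\|_p^2$.

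*Step 3: the variance of $\Lambda$.* The matrix $M$ is affine in $(\tau,h)$, so $\log\det M$ is concave. The negative logarithm of the density of $\nu$ therefore has Hessian at least $\operatorname{diag}(\mathrm{Id},h^{-2})$, and

$$\operatorname{var}_\nu\Lambda\le\mathrm E_\nu\big[|\operatorname{grad}_\tau\Lambda|^2+h^2(\partial\Lambda/\partial h)^2\big].$$

Let a dot denote a directional derivative. From $\dot\Gamma=M^{-1}\operatorname{diag}(\dot c)-M^{-1}\dot M\Gamma$ we get

$$|\dot\Lambda|\le\|\dot\Gamma\|_2\|a\|_p\le C\big(|\dot c|+K^{-1}|D^{-1}\dot q|\big)\|a\|_p .$$

In a direction $\dot\tau$ we have $|\dot c|=\alpha|\dot\tau|$ and, by Cauchy–Schwarz, $|D^{-1}\dot q|\le|\dot\tau|/(\alpha\sigma^2)$. In the direction of $h$ we have $\dot c=0$ and $|D^{-1}\dot q|=\sqrt n$. Hence

$$\operatorname{var}_\nu\Lambda\le C\big(\alpha^2+nK^{-2}\mathrm E_\nu h^2\big)\|a\|_p^2\le C\alpha^2\|a\|_p^2.$$

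With (12), this proves the proposition. ∎

## Appendix C. Proof of Proposition 2

Adding a constant to $f$ changes none of the forms, so assume that $\mathrm Ef=0$.

*Step 1: exterior algebra.* We use the description of random spanning trees by multivectors, for which see Lyons [13]. Give the exterior algebra of $\mathbb R^{\mathcal E}$ its orthonormal basis $(\mathbf e_S)_{S\subset\mathcal E}$, and let $\iota_u$ be the adjoint of $u\wedge{}$. Then

$$\iota_u(v\wedge X)+v\wedge\iota_uX=\langle u,v\rangle X.\tag{13}$$

In particular $|u\wedge X|\le|u||X|$. We abbreviate $\iota_{\mathbf e_e}$ to $\iota_e$.

Let $\Pi$ be the partition of $V$ into the components of $F$. Let $\mathcal E_\Pi$ be the set of edges with both ends in one block, and let $J$ be the coordinate projection onto $\mathcal E_\Pi$. Let $Y^\Pi$ be the orthogonal projection onto $\mathcal Y_\Pi=J(\operatorname{range}Y)$, and put $y_e^\Pi=Y^\Pi\mathbf e_e$.

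Given $\Pi$, the forest consists of independent random spanning trees of the blocks, so it is determinantal with kernel $Y^\Pi$. By the matrix tree theorem, the wedge product of an orthonormal basis of $\mathcal Y_\Pi$ is

$$\psi=\sum_F\pm\sqrt{\mathrm P(F\mid\Pi)}\;\mathbf e_F .$$

Let $f\psi$ be obtained by multiplying the coefficient of $\mathbf e_F$ by $f(F)$. For every $\phi$,

$$J\nabla\phi\wedge f\psi=\sum_U\pm\sqrt{\frac{W(U)}{Z\,\mathrm P(\Pi)}}\;\langle\xi_U,\phi\rangle\,\mathbf e_U,\tag{14}$$

where $U$ runs over the sets with one cycle whose components are the blocks of $\Pi$.

To see this, expand the product. The coefficient of $\mathbf e_U$ is the square root shown times $\sum_{x\in C_U}\pm\langle b_x,\phi\rangle f(U-x)$, with signs independent of $f$ and $\phi$. For $f=1$ it vanishes for all $\phi$, since $J\nabla\phi\in\mathcal Y_\Pi$. The signs must therefore orient the cycle, which proves (14).

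Put $X_e=Jy_e\wedge f\psi$ and $g_e=\langle X_e,\mathbf e_e\wedge\psi\rangle$. Both are functions of $\Pi$. From (14) and $L^+=\sum_eW_eL^+b_eb_e^\top L^+$ we obtain

$$\mathcal N(f)=\sum_e\mathrm E|X_e|^2,\qquad\mathcal M(f)=\sum_e\frac{\mathrm E|\iota_eX_e|^2}{p_e}.\tag{15}$$

Define $\mathcal G=\sum_e\mathrm E[g_e^2]/p_e$. The proposition follows from the two inequalities

$$\mathcal G\le(1+4/K)\mathcal M(f)-\mathcal N(f)+2\mathcal R(f),\tag{16}$$

$$\mathcal V(f)\le4\mathcal G+CK^{-1/4}\operatorname{var}f.\tag{17}$$

*Step 2: proof of (16).* Fix $\Pi$ and $e$. There are two cases.

Case 1: $e\in\mathcal E_\Pi$. Let $u=Jy_e$, so that $\langle u,\mathbf e_e\rangle=p_e$ and $|u|^2\le p_e$. Write $\mathbf e_e=p_e|u|^{-2}u+z$ with $z\perp u$.

Since $u\wedge X_e=0$, identity (13) gives $|\iota_uX_e|=|u||X_e|$ and $\langle\iota_uX_e,\iota_zX_e\rangle=0$. Since $u\wedge\psi=0$, we also have $\langle\iota_zX_e,\psi\rangle=g_e$. As $\psi$ is a unit vector,

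$$|\iota_eX_e|^2=\frac{p_e^2}{|u|^2}|X_e|^2+|\iota_zX_e|^2\ge p_e|X_e|^2+g_e^2.\tag{18}$$

Case 2: $e\notin\mathcal E_\Pi$. Now $\iota_eX_e=0$ and $g_e=0$. For forests $F$ with partition $\Pi$ let $f^e(F)=f(F+e)$. Then

$$|X_e|^2\le2|Jy_e\wedge f^e\psi|^2+2|Jy_e|^2\,\mathrm E[(f^e-f)^2\mid\Pi].\tag{19}$$

We have $\xi_U(f^e)=\xi_{U+e}(f)$ and $W_eW(U)=W(U+e)$. Hence (14) gives

$$\sum_e\mathrm E\big[1_{\{e\notin\mathcal E_\Pi\}}|Jy_e\wedge f^e\psi|^2\big]\le\frac1Z\sum_e\sum_{U\ni e}W(U)\langle\xi_U,L^+b_e\rangle^2\le\frac2K\mathcal M(f),$$

where the last step uses $R_e\le2/K$.

If $\phi\in\mathcal H(F)$ then $J\nabla\phi=0$, so $\sqrt{W_e}\langle b_e,\phi\rangle=\langle y_e-Jy_e,\nabla\phi\rangle$. By (3), $W_eR_e(F)\le|y_e-Jy_e|^2$. Equivalently, $|Jy_e|^2\le W_e(R_e-R_e(F))$. Using (5) for the last term of (19), we conclude that

$$\sum_e\mathrm E\big[1_{\{e\notin\mathcal E_\Pi\}}|X_e|^2\big]\le\frac4K\mathcal M(f)+2\mathcal R(f).\tag{20}$$

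Combining (15), (18) and (20) proves (16).

*Step 3: the partition has little influence on $\ell_a$.* Since $Y^\Pi y_e=Jy_e$, we have $\langle y_e,y_e^\Pi\rangle=p_e1_{\{e\in\mathcal E_\Pi\}}$. Also $\mathrm E|y_e^\Pi|^2=\mu_e$, and $\mathrm P(e\notin\mathcal E_\Pi)=\mu_e/W_e$ by (5). Proposition 1 now gives

$$\mathrm E|y_e-y_e^\Pi|^2=(1+2R_e)\mu_e-p_e\le CK^{-1/2}p_e.\tag{21}$$

The left side is nonnegative and $R_e\le1/2$, so $\mu_e\ge p_e/2$.

By (21), $\mathrm E\|(Y-Y^\Pi)A\|_2^2\le CK^{-1/2}\|a\|_p^2$. Formula (8), applied to both kernels, and the triangle inequality give

$$\mathrm E\operatorname{var}(\ell_a\mid\Pi)=\tfrac12\mathrm E\|AY^\Pi-Y^\Pi A\|_2^2\ge v(a)-CK^{-1/4}\|a\|_p^2 .$$

Subtracting this from the variance bound in Proposition 1, we obtain

$$\operatorname{var}\mathrm E(\ell_a\mid\Pi)\le CK^{-1/4}\|a\|_p^2.\tag{22}$$

*Step 4: proof of (17).* Since $\iota_{y_e^\Pi}\psi=\iota_e\psi$, identity (13) gives

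$$\langle y_e^\Pi\wedge f\psi,\mathbf e_e\wedge\psi\rangle=|y_e^\Pi|^2\,\mathrm E(f\mid\Pi)-\mathrm E(f1_e\mid\Pi)=-\operatorname{cov}(f,1_e\mid\Pi).$$

Put $w_e=Jy_e-y_e^\Pi\in\mathcal Y_\Pi$ and $z_e=\mathbf e_e-y_e^\Pi\in\mathcal Y_\Pi^\perp$. Then $|w_e|\le|y_e-y_e^\Pi|$ and $\mathbf e_e\wedge\psi=z_e\wedge\psi$. Using (13) again,

$$g_e+\operatorname{cov}(f,1_e\mid\Pi)=\langle w_e\wedge f\psi,z_e\wedge\psi\rangle=-\langle f\psi,z_e\wedge\iota_{w_e}\psi\rangle .$$

The map $z\otimes w\mapsto z\wedge\iota_w\psi$ is an isometry on $\mathcal Y_\Pi^\perp\otimes\mathcal Y_\Pi$, as one checks on orthonormal bases of the two factors. The tensor $\sum_ea_ez_e\otimes w_e$ is an orthogonal projection of $\sum_ea_e\mathbf e_e\otimes w_e$. Therefore

$$\Big|\sum_ea_eg_e+\operatorname{cov}(f,\ell_a\mid\Pi)\Big|^2\le\mathrm E(f^2\mid\Pi)\sum_ea_e^2|y_e-y_e^\Pi|^2 .$$

Now $\operatorname{cov}(f,\ell_a)=\mathrm E\operatorname{cov}(f,\ell_a\mid\Pi)+\operatorname{cov}(f,\mathrm E(\ell_a\mid\Pi))$. The Cauchy–Schwarz inequality, (21) and (22) yield

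$$\Big|\sum_ea_e\big(\mathrm Eg_e+\operatorname{cov}(f,1_e)\big)\Big|^2\le CK^{-1/4}\|a\|_p^2\operatorname{var}f .$$

This holds for every $a$, so

$$\sum_e\frac{(\mathrm Eg_e+\operatorname{cov}(f,1_e))^2}{p_e}\le CK^{-1/4}\operatorname{var}f .$$

Since $\mu_e\ge p_e/2$ and $(\mathrm Eg_e)^2\le\mathrm E[g_e^2]$, inequality (17) follows. ∎

## Appendix D. Proof of Lemma 3

Write $K=\gamma W_{\max}\ge2$ and $F'=F-e$. The first bound holds because

$$\rho_{F,e}(s)\le R_e\le\min\{1,1/W_e\}\le2/(1+W_e).$$

For the second, put $\lambda=Ks^{1/8}$. Let $\phi$ maximise $2\langle b_e,\phi\rangle-\phi^\top(L+\lambda D)\phi$ over $\mathcal H(F')$. Then

$$\zeta=b_e-L\phi-\lambda D\phi$$

is orthogonal to $\mathcal H(F')$, that is, it sums to zero on each component of $F'$. Take its inner product with the functions $1$, $\operatorname{sgn}\phi$ and $\phi$ in turn. Using $\langle L\phi,\operatorname{sgn}\phi\rangle\ge0$ and (2), we find that

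$$\sum_id_i\phi_i=0,\qquad\lambda\sum_id_i|\phi_i|\le2,\qquad\phi^\top D\phi\le\frac2{K^2}.$$

Since $\lambda\le2W_{\max}$, the middle inequality gives

$$|\zeta|_1:=\sum_i|\zeta_i|\le4+\frac{4W_{\max}}\lambda\le\frac{12W_{\max}}\lambda.$$

As $\phi\in\mathcal H(F')\subset\mathcal H(I)$, translating the variable in (3) by $\phi$ shows that $R_e(I)\le R_e(F')+\|b_e-L\phi\|_I^2$. By (4) and Cauchy–Schwarz,

$$R_e(I)-R_e(F')\le\frac2K\Big(\lambda^2\phi^\top D\phi+\sum_{S\text{ component of }I}\frac{\zeta(S)^2}{|S|}\Big).\tag{23}$$

Let $S_i$ be the component of $i$ in $I$, and let $B_i$ be the event that it is smaller than the component of $i$ in $F'$. Outside $B_i$ we have $\zeta(S_i)=0$. The sum in (23) is therefore at most $|\zeta|_1\sum_i|\zeta_i|1_{B_i}/|S_i|$.

Let $k=\lfloor s^{-1/2}\rfloor$. Fix a subtree of $F'$ which contains $i$ and has $k$ edges, or take the whole component of $i$ if it has fewer. This subtree lies in $I$ with probability at least $1-ks$. When it does, either $B_i$ fails or $|S_i|\ge k+1$. Thus

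$$\mathrm E[1_{B_i}/|S_i|]\le ks+\frac1{k+1}\le2\sqrt s.$$

Taking expectations in (23) and using $\gamma\le2$,

$$\rho_{F,e}(s)\le\frac2K\Big(\frac{2\lambda^2}{K^2}+\frac{288\sqrt s\,W_{\max}^2}{\lambda^2}\Big)=\frac{4s^{1/4}}K\Big(1+\frac{144}{\gamma^2}\Big)\le\frac{600\,s^{1/4}}{\gamma^3W_{\max}}.$$

Finally $W_{\max}\ge K/2\ge1$, so $1/W_{\max}\le2/(1+W_e)$. ∎
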